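# Reconstruction of Univariate Functions from Selected Levels of Directional Persistence Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what is known about a continuous function $f$ on an interval when only the levels $\lambda_0,\dots,\lambda_k$ of the persistence landscape of its graph are available in each direction. Together with the endpoints, these levels are equivalent to a canonical interpolant of $f$, which is the convex envelope when $k=0$. Its uniform error is at most twice that of the best polynomial of degree $2k+1$. For smooth $f$, the error in the derivative is $O(1/k)$, however long the interval. An error $\varepsilon$ in the levels costs $O(k\varepsilon)$ in the function. The resulting rates are optimal.

The part of a signal that truncation discards is regular, although higher levels are usually regarded as noise. A function that is Lipschitz on no interval is determined by any single level $\lambda_k$ with $k\ge1$. For $n$ samples of white noise, the number of levels needed is of order $\sqrt n$.

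*Keywords:* Persistent homology transform, persistence landscape, inverse problem, best approximation

*MSC classes:* 55N31, 41A25, 62R40

## Introduction

The *persistent homology transform* of a shape in Euclidean space records, for each unit vector, the persistence diagram of the corresponding height function. It is injective on simplicial complexes in dimensions two and three [17], and on compact definable sets in any dimension [6, 12]. Rectifiable plane curves are similarly determined by their intersection numbers with lines [16]. Much subsequent work seeks to reduce the number of directions [2, 6, 9]. In all these results, every feature seen in a chosen direction enters the data.

Applications also economize in another way. A diagram is converted into its *persistence landscape* $\lambda_1\ge\lambda_2\ge\cdots$ [4], and only a few levels are kept. The information carried by one level of one diagram was described in [3].

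Ferrà, Casacuberta and Pujol [10] studied both reductions for the graph of a function $f\colon[a,b]\to\mathbb R$. They located the critical points of an *unknown* function from complete diagrams in several directions. They also simplified a *known* function by keeping the critical points associated with selected landscape levels in the vertical direction; see also [11]. We ask the question that lies between these two procedures: what do selected landscape levels, given in all directions, tell us about an unknown function? To our knowledge it has not been considered before.

For the first levels we give a complete answer, assuming only continuity. Write $\lambda_0$ for the level of the infinite bar. The gradient of each level points out a closed subset of the graph. Joining the points found by $\lambda_0,\dots,\lambda_k$ and the endpoints with segments yields a function $R_kf$. Two functions with common endpoints share these levels if and only if they have the same $R_k$ (Theorem 2.1). Thus the classical fact that the Legendre transform determines exactly the convex envelope is the first step of a hierarchy.

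We then examine what is lost. The level $\lambda_1$ already finds every interior point where $f$ fails to be locally Lipschitz, and any one level $\lambda_k$ with $k\geq 1$ determines a nowhere Lipschitz function (Theorem 2.3). Up to a factor $2$, the function $R_kf$ approximates $f$ as well as polynomials, rational functions and free-knot splines of comparable complexity (Theorem 3.1). Its derivative converges at a rate independent of the length of the signal (Theorem 3.2). Theorem 3.5 covers inexact levels and finitely many directions, and Section 3.1 treats sampled signals.

Several ingredients are known. Recovering points from a moving tangent line is the idea behind [13], and it is also used in [10, 17]. The description of ranks by crossings of a band appears in [5, 14]. The connection of barcodes with Chebyshev alternation is discussed in [15].

## 1. Landscape levels and visible points

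All functions are continuous on a compact interval $[a,b]$. We write $G(f)$ for the graph of $f$ and $\|\cdot\|$ for the supremum norm. A direction $e^{i\theta}$ with $0<\theta<\pi$ is labelled by the slope $m=-\cot\theta$ of the lines orthogonal to it. Up to the factor $\sin\theta$, the height function on $G(f)$ is
$$f^m(x)=f(x)-mx.$$

A *strip* is a triple $\Sigma=(m;\beta,\delta)$ with $\beta<\delta$, and its *width* is $\delta-\beta$. A point $x$ is *low* if $f^m(x)\le\beta$ and *high* if $f^m(x)\ge\delta$. An *alternation of order $k$* is a sequence $x_0<\dots<x_{2k}$ whose even terms are low and whose odd terms are high.

For $T\subseteq[a,b]$, let $r_f(\Sigma\,|\,T)$ be the largest order of an alternation in $T$, or $-1$ if there is none. The low and high points of $T$, read from left to right, fall into maximal *runs* of the same type. There are finitely many runs by uniform continuity, and the number of low runs is $r_f(\Sigma\,|\,T)+1$. Deleting one point from $T$ lowers $r_f(\Sigma\,|\,T)$ by at most one.

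We omit $T$ when $T=[a,b]$. Then $r_f(\Sigma)+1$ counts the components of $\{f^m<\delta\}$ that contain a low point, so it is the rank of $H_0(\{f^m\le\beta\})\to H_0(\{f^m<\delta\})$. The *directional landscape levels* of $f$ are
$$\lambda_k(m,t)=\lambda^f_k(m,t)=\sup\{u>0\mid r_f(m;t-u,t+u)\ge k\},\qquad k\ge0,$$
where $\sup\emptyset=0$. Here $\lambda_0=\max\{0,t-\min f^m\}$ comes from the infinite bar, while $\lambda_1,\lambda_2,\dots$ form the usual landscape of the finite bars. Equivalently,
$$\lambda_k(m,t)=\max\Big\{0,\ \max_{x_0\le\dots\le x_{2k}}\ \min_i\,(-1)^i\big(t-f^m(x_i)\big)\Big\}.\tag{1.1}$$
Hence $\lambda_k$ is Lipschitz in $(m,t)$, we have $\|\lambda_k^f-\lambda_k^g\|\le\|f-g\|$, and for $u>0$
$$\lambda_k(m,t)\ge u\iff r_f(m;t-u,t+u)\ge k.\tag{1.2}$$

If $S$ is a closed set containing $a$ and $b$, the components of $[a,b]\smallsetminus S$ are called *gaps*. We denote by $f_S$ the continuous function that equals $f$ on $S$ and is affine on each gap.

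**Lemma 1.1.** *For every strip, $r_{f_S}(\Sigma)=r_f(\Sigma\,|\,S)$.*

*Proof.* Since $f_S^m$ is monotone on each gap, a low point in a gap can be slid to an end of the gap through low points. The same holds for high points. Sliding preserves the order of the terms of an alternation. $\square$

The same argument shows that the ranks at slope $m$ do not change if a monotone piece of $f^m$ is replaced by another monotone piece with the same ends.

Fix a nonempty open set $J\subseteq\mathbb R$ of available slopes, and let $\Omega_k=\{(m,t)\in J\times\mathbb R\mid\lambda_k(m,t)>0\}$. Wherever it makes sense in $\Omega_k$, put
$$\Phi_k(m,t)=\Big(X,\ t+mX-\frac{\lambda_k}{\partial_t\lambda_k}\Big),\qquad X=\frac{\partial_m\lambda_k}{\partial_t\lambda_k}.\tag{1.3}$$
Call $e\in[a,b]$ a *contact point* for $\lambda_k$ at $(m,t)$ if it is a local minimum of $f^m$ with value $t-\lambda_k(m,t)$, or a local maximum with value $t+\lambda_k(m,t)$.

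**Proposition 1.2.** *Every $(m,t)\in\Omega_k$ has a contact point. For almost every $(m,t)\in\Omega_k$, each contact point $e$ satisfies $\Phi_k(m,t)=(e,f(e))$.*

*Proof.* Take an optimal sequence in (1.1). Replace each $x_i$ by a point that maximizes $|f^m-t|$ on the component of $\{f^m\ne t\}$ containing $x_i$. The new sequence is optimal and consists of local extrema. A term attaining the minimum in (1.1) is a contact point.

For each compact interval $I\subseteq[a,b]$ with ends in $\mathbb Q\cup\{a,b\}$, consider the Lipschitz functions
$$t-\min_If^m\qquad\text{and}\qquad\max_If^m-t$$
of $(m,t)$. If the extremum is attained at $e$ and the gradient exists, then the gradient is $(e,1)$ or $-(e,1)$ respectively. Indeed, the function is touched from below by $\pm(t+me-f(e))$.

Two Lipschitz functions have equal gradients almost everywhere on the set where they coincide [8]. A contact point is an extremum on one of the countably many intervals $I$. So, outside a null set, we have $\lambda_k=\pm(t+me-f(e))$ and $\nabla\lambda_k=\pm(e,1)$ with the same sign. Substitution in (1.3) gives the claim. $\square$

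**Definition 1.3.** A point of the plane is *visible at level $k$* if each of its neighbourhoods has a preimage of positive measure under $\Phi_k$. The set of such points is denoted by $V_k(f)$.

The set $V_k(f)$ is a closed subset of $G(f)$ and contains almost every value of $\Phi_k$. It depends only on the restriction of $\lambda_k$ to $J\times\mathbb R$.

## 2. Reconstruction theorems

### 2.1 The case of the first levels

As in [10], the endpoints are regarded as part of the data. We write $f\sim_kg$ if $f$ and $g$ agree at $a$ and $b$, and $\lambda_j^f=\lambda_j^g$ on $J\times\mathbb R$ for $0\le j\le k$.

Let $S_k$ consist of $a$, $b$ and the $x$-coordinates of the points of $V_0(f)\cup\dots\cup V_k(f)$. The *$k$-th landscape hull* of $f$ is
$$R_kf=f_{S_k}.$$

**Theorem 2.1.** *For every continuous $f$ we have $R_kf\sim_kf$. Consequently,*
$$f\sim_kg\iff R_kf=R_kg.$$
*Among all $g\sim_kf$, the hull has the shortest graph, and it has the smallest landscape at every level and in every direction.*

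*Proof.* By Lemma 1.1, the levels of $R_kf$ are at most those of $f$. By continuity, it suffices to prove the opposite inequality for $j\le k$ and almost every $m\in J$. Proposition 1.2 and Fubini's theorem show that almost every $m\in J$ has the following property:

$(*)$ If $j\le k$ and $e$ is a contact point for $\lambda_j$ at $(m,t)\in\Omega_j$ for all $t$ in some open interval, then $e\in S_k$.

Fix such an $m$, write $w=f^m$, and drop $m$ and $f$ from the notation for ranks.

Fix a strip $\Sigma_0=(\beta_0,\delta_0)$. Choose a lowest point in each of its low runs and a highest point in each of its high runs. These points are local extrema of $w$ and form a finite set $E$. For every strip $\Sigma$ containing $\Sigma_0$ we have
$$r(\Sigma)=r(\Sigma\,|\,E),\tag{2.1}$$
because each term of an alternation can be replaced by the chosen point of its run.

Call $(\beta,\delta)$ a *test strip* if $\beta<\beta_0$, $\delta>\delta_0$ and $\beta,\delta\notin w(E)$. Let $T$ be a minimal subset of $E$ such that
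$$\min\{r(\Sigma\,|\,T),k\}=\min\{r(\Sigma),k\}\quad\text{for all test strips }\Sigma.\tag{2.2}$$
We claim that $T\subseteq S_k$. Let $e\in T$. By minimality, and since deleting a point costs at most one, there is a test strip $\Sigma=(\beta,\delta)$ with
$$r(\Sigma\,|\,T\smallsetminus\{e\})<r(\Sigma\,|\,T)\le k.$$

Suppose that $e$ is low for $\Sigma$. Then $\{e\}$ is a whole low run of $T$. It remains so when $\beta$ is lowered towards $w(e)$, and it disappears when $\beta$ passes $w(e)$. Choose $\beta_-<w(e)<\beta_+\le\beta$ so that $[\beta_-,\beta_+]$ contains no other element of $w(E)$. Then
$$r(\beta_-,\delta\,|\,T)<j:=r(\beta_+,\delta\,|\,T)\le k,$$
and (2.2) gives $r(\beta_-,\delta)<j\le r(\beta_+,\delta)$. By (2.1), for $(\beta',\delta')$ near $(w(e),\delta)$ we have $r(\beta',\delta')\ge j$ exactly when $\beta'\ge w(e)$. Hence $\lambda_j(m,t)=t-w(e)$ for all $t$ near $\frac12(w(e)+\delta)$, and $e\in S_k$ by $(*)$.

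Suppose that $e$ is high. Then it is the only high point of $T$ between two low runs. These runs stay apart when $\delta$ is raised towards $w(e)$, and they merge when $\delta$ passes $w(e)$. The same reasoning gives $j\le k$ with $\lambda_j(m,t)=w(e)-t$ for all $t$ near $\frac12(\beta+w(e))$. Again $e\in S_k$, which proves the claim.

Now let $j\le k$ and $u=\lambda_j(m,t)>0$, and take $\Sigma_0=(t-u/2,t+u/2)$. All but finitely many of the strips $(t-u',t+u')$ with $u/2<u'<u$ are test strips. By (2.2) and the claim, each of these has an alternation of order $j$ in $S_k$. Therefore $\lambda_j^{R_kf}(m,t)\ge u$, and $R_kf\sim_kf$.

It follows that $R_kf=R_kg$ implies $f\sim_kg$. The converse holds because the hull is constructed from the endpoints and the levels alone. Finally, if $g\sim_kf$, then $R_kf=g_{S_k}$. Replacing arcs by chords increases neither length nor, by Lemma 1.1, any rank. $\square$

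When $J=\mathbb R$, the set $V_0(f)$ lies on the convex envelope of $f$. So $R_0f$ is convex and has the same Legendre transform as $f$, which means that it is the convex envelope.

The next consequence says that a feature can only be lost if many other oscillations are aligned with it.

**Proposition 2.2.** *Let $x<e<x'$ lie in the closure of a gap of $S_k$. Let $\Sigma$ be a strip with slope in $J$ for which $e$ is high and $x,x'$ are low, or vice versa. Then $r_f(\Sigma)\ge k+1$.*

*Proof.* The points $x$ and $x'$ are consecutive in $S_k\cup\{x,x'\}$, so adding $e$ to this set increases the number of low runs. Hence $r_f(\Sigma)>r_f(\Sigma\,|\,S_k)$. By Theorem 2.1 and (1.2), these two numbers become equal when truncated at $k$. Thus $r_f(\Sigma\,|\,S_k)\ge k$. $\square$

### 2.2 The case of a single level

**Theorem 2.3.** *Suppose that $J$ contains all slopes of sufficiently large absolute value.*

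*(a) If $f$ is not Lipschitz on any neighbourhood of $x_0\in(a,b)$, then $(x_0,f(x_0))\in V_1(f)$.*

*(b) If $f$ is not Lipschitz on any interval, then $V_k(f)=G(f)$ for every $k\ge1$. Hence a continuous function that shares one level $\lambda_k$ with $f$, for some $k\ge1$, is equal to $f$.*

*Proof.* Let $A=\max f-\min f$ and $k\ge1$. In an alternation of order one across a strip of width $2u$, the middle point of the graph lies at least $2u$ above the chord joining the other two. So $\lambda_k\le A/2$.

Suppose that $(m,t)\in\Omega_k$, $m\neq0$ and $t=f^m(x)$. Apply Proposition 1.2 at points tending to $(m,t)$. By compactness we obtain $(e,f(e))\in V_k(f)$ with $|f^m(e)-t|\le A/2$, and therefore
$$|e-x|\le\frac{3A}{2|m|}.$$
Thus $V_k(f)$ has a point over a compact interval $I$ provided that, for arbitrarily large $|m|$, there is $t\in f^m(I)$ with $\lambda_k(m,t)>0$.

(a) Let $I\subset(a,b)$ be a compact neighbourhood of $x_0$. Suppose that the slopes of chords over $I$ are unbounded above. For every large $m$ there are $x<x'$ in $I$ with $f^m(b)<f^m(x)<f^m(x')$. The triple $x,x',b$ shows that $\lambda_1(m,t)>0$ for $t$ between $f^m(x)$ and $f^m(x')$. If the slopes are unbounded below, reflect the $x$-axis. Since $I$ is arbitrary and $V_1(f)$ is closed, (a) follows.

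(b) If chord slopes are bounded above on an interval, they are unbounded below on all of its subintervals. So every interval contains a compact interval $I$ such that, after a reflection if necessary, chord slopes are unbounded above on every subinterval of $I$.

Let $m$ be large and $w=f^m$. There are $x<x'$ in $I$ and a number $t$ with $w(x)>t>w(x')$. Suppose that $x,x'$ are consecutive terms of a finite sequence on which $w-t$ has strictly alternating signs. Choose $z\in(x,x')$ with $w(z)=t$, and then $y<y'$ near $z$ with $w(y)<w(y')$. Replace $t$ by a number between $w(y)$ and $w(y')$. If $y$ and $y'$ are close enough to $z$, the old signs are unchanged, and inserting $y,y'$ lengthens the sequence by two.

After $k$ repetitions we have $\lambda_k(m,t)>0$ with $t\in w(I)$. Hence $V_k(f)$ is dense in $G(f)$, and so equal to it. The graph of any function with the same $k$-th level contains $V_k(f)$, which gives the last assertion. $\square$

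Part (b) applies to every continuous nowhere differentiable function. Part (a) shows that, for $k\ge1$, an arbitrary continuous function is locally Lipschitz on the gaps of $S_k$.

## 3. Approximating a function from its first landscape levels

From now on $J=\mathbb R$.

**Error bounds.** We first compare the hull with classical methods of approximation.

**Theorem 3.1.** *Let $g$ be any continuous function such that $g-\ell$ changes sign at most $2k+1$ times for every affine function $\ell$. Then*
$$\|f-R_kf\|\le2\|\lambda^f_{k+1}\|\le2\|f-g\|.$$

*Proof.* Let $e$ lie in a gap $(p,q)$, with $|f(e)-R_kf(e)|=h>0$. Consider the strip bounded by the line of the chord over $[p,q]$ and its parallel through $(e,f(e))$. Proposition 2.2 and (1.2) give $\|\lambda^f_{k+1}\|\ge h/2$. The second inequality holds because $\lambda_{k+1}^g=0$. $\square$

We may take for $g$ any polynomial of degree at most $2k+1$, or any rational function of degree at most $2k$ without poles in $[a,b]$. We may also take any continuous spline, with arbitrary knots, whose pieces have positive degrees adding up to at most $2k+1$. By Jackson's theorem [7], the error is $O(k^{-d})$ if $f$ is of class $C^d$.

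For a long signal, the bound in Theorem 3.1 may stay large until $k$ is comparable with the number of oscillations. The derivative behaves better.

**Theorem 3.2.** *Suppose that $f'$ is Lipschitz with constant $B$, and let $A=\max f-\min f$. Then, whatever the length of $[a,b]$,*
$$|f'-(R_kf)'|\le\frac{12\sqrt{AB}}{2k+1}\quad\text{almost everywhere.}$$

*Proof.* The Lipschitz functions $f$ and $R_kf$ agree on $S_k$, so their derivatives agree almost everywhere there. Consider a point in a gap $(p,q)$, and translate so that this point is $0$ and $f(0)=0$. Suppose that $\Delta=|f'(0)-(R_kf)'(0)|>0$.

Put $s(x)=f(x)/x$ and $s(0)=f'(0)$. The slope $(R_kf)'(0)$ is a convex combination of $s(p)$ and $s(q)$, so $s([p,q])$ has length at least $\Delta$. It therefore contains an interval $M$ of length $\Delta/4$ on which $|m|\ge\Delta/4$.

By Sard's theorem, almost every $m\in M$ is a regular value of $s$ on $[a,b]\smallsetminus\{0\}$ and differs from $s(a)$, $s(0)$ and $s(b)$. For such $m$, all zeros of $f^m$ are simple and interior. Two of them lie in $[p,q]$. By Proposition 2.2, some strip $(m;0,\delta)$ or $(m;\beta,0)$ has an alternation of order $k+1$. As the zeros are simple, $f^m$ changes sign at least $2k+2$ times.

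Hence $s$ takes the value $m$ at least $2k+1$ times, always at points with $|x|\le\rho:=4A/\Delta$. The area formula [8] gives
$$(2k+1)\frac\Delta4\le\int_{\{|x|\le\rho,\ s(x)\in M\}}|s'(x)|\,dx.\tag{3.1}$$

Let $(x_1,x_2)$ be a component of $\{0<x<\min(\rho,b)\mid s'(x)\ne0\}$. The function $x^2s'=xf'-f$ vanishes at $x_1$ and has derivative $xf''$ almost everywhere. On this component, therefore,
$$|s'(x)|\le B\,\frac{x^2-x_1^2}{2x^2}\le2B\Big(1-\sqrt{x_1/x}\Big).$$
So the component contributes at most $2B(\sqrt{x_2}-\sqrt{x_1})^2$ to (3.1). It also contributes at most $\Delta/4$, since $s$ is monotone on it. The geometric mean of these two bounds is
$$\sqrt{B\Delta/2}\,\big(\sqrt{x_2}-\sqrt{x_1}\big).$$
The sum over all components is at most $\sqrt{B\Delta\rho/2}=\sqrt{2AB}$. Negative $x$ are treated in the same way. Hence $(2k+1)\Delta\le8\sqrt{2AB}\le12\sqrt{AB}$. $\square$

**Optimality.** To obtain lower bounds we need a way of hiding a feature.

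**Lemma 3.3.** *Let $f=g$ outside $(p,q)$, and let $\Sigma=(m;\beta,\delta)$ have an alternation of order $k$ outside $(p,q)$. Suppose that $f^m$ and $g^m$ map $[p,q]$ into $[\beta,\delta]$ and that $\{f^m(p),f^m(q)\}=\{\beta,\delta\}$. Then $\lambda_j^f(m,\cdot)=\lambda_j^g(m,\cdot)$ for $j\le k$.*

*Proof.* On a strip of slope $m$ contained in $\Sigma$, both $r_f$ and $r_g$ are at least $k$. For any other strip of slope $m$, the interval $[p,q]$ contains no low point or contains no high point. An alternation then has at most one term in $[p,q]$, and that term can be moved to $p$ or $q$. So $r_f=r_g$ on such a strip. $\square$

**Proposition 3.4.** *No reconstruction from the endpoints and the levels $\lambda_0,\dots,\lambda_k$ improves on the order $k^{-d}$ over the unit ball of $C^d[0,1]$, or on the order $\sqrt{AB}/k$ in Theorem 3.2.*

*Proof.* Fix a smooth $\psi\colon\mathbb R\to[-1,1]$ that vanishes for $x\le0$, is nonnegative on $[0,1]$, and equals $\sin(\pi x/2)$ for $x\ge1$. Fix a smooth $\varphi\ne0$ supported in $[-1,1]$ with $|\varphi'|\le1/20$. Put $n=k+1$ and define on $[-3n,3n]$
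$$g(x)=\psi(x-n)-\psi(-x-n),\qquad f(x)=g(x)+\varphi(x/n).$$

If $|m|\ge1/(20n)$, then $f^m$ and $g^m$ are monotone on $[-n,n]$, so they have the same ranks. Otherwise $|mx|\le3/20$ throughout. The $2n$ points $\pm(n+1),\pm(n+3),\dots,\pm(3n-1)$ are then alternately low and high for $(m;-\frac12,\frac12)$. Lemma 3.3 applies to $[-q,q]$, where $q$ is the first point after $n$ with $g^m(q)=\frac12$. Thus $f\sim_kg$.

The difference $\|f-g\|=\|\varphi\|$ does not depend on $n$, and $\|f'-g'\|=\|\varphi'\|/n$. Both functions and their derivatives of each order are bounded independently of $n$. This proves the second assertion. The first follows by rescaling the domain to $[0,1]$ and multiplying by a suitable constant times $n^{-d}$. $\square$

**Stability.** We now allow errors in the levels, measured in the supremum norm. For a single diagram with all its levels, this is the erosion distance [1], which is weaker than the bottleneck distance.

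**Theorem 3.5.** *Let $k\ge1$. Suppose that $f$ and $g$ agree at $a$ and $b$, and that $\|\lambda_j^f-\lambda_j^g\|\le\varepsilon$ for $0\le j\le k$. Then*
$$\|f-g\|\le5000\,k\varepsilon+48\,\|\lambda_k^f\|.$$

The idea is to follow the top of a bump of $f$ while the direction turns. If $g$ lacks that bump, it must imitate it with peaks located elsewhere. Each such peak serves only for a short range of directions, so $g$ needs too many of them.

*Proof.* We may assume that $\varepsilon>0$. Fix $h>\max\{1600k\varepsilon,\ 16(\|\lambda_k^f\|+\varepsilon)\}$. It suffices to prove that $\|f-g\|\le3h$. By (1.2) we have the following facts, which also hold with $f$ and $g$ exchanged:

(i) $r_f\le k-1$ on every strip of width at least $h/8$.

(ii) If $0\le j\le k$ and $\delta-\beta>2\varepsilon$, then $r_f(m;\beta,\delta)\ge j$ implies $r_g(m;\beta+\varepsilon,\delta-\varepsilon)\ge j$.

*Step 1: finding a bump.* Suppose that $f-g>3h$ at some point. Around it choose an interval on which $f-g\ge h$, with equality at both ends. On this interval, either $f$ rises more than $h$ above its chord or $g$ drops more than $h$ below its chord. We treat the first case now and the second at the end.

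By raising the chord, we find an affine function $\ell$ and a subinterval $[p,q]$ such that $f=\ell$ at $p$ and $q$, and $\max_{[p,q]}(f-\ell)=h$. Then $g\le\ell$ on $[p,q]$. Subtract $\ell$ from both functions, and translate and if necessary reflect the $x$-axis. We may thus assume that $\ell=0$, that $[p,q]=[-L,0]$, and that the maximum is attained in $[-L/2,0]$.

For $\mu\ge0$ let
$$c(\mu)=\max_{-L\le x\le0}\,\big(f(x)+\mu x\big).$$
This function is convex and nonincreasing, starts at $h$, tends to $0$, and satisfies $c(\mu)\ge h-\mu L/2$. So $|c'|$ is nonincreasing and at most $L/2$. Let $M=[0,\mu_*]$, where $c(\mu_*)=h/2$. The measure $d\nu=|c'|\,d\mu$ on $M$ has total mass $h/2$.

*Step 2: witnesses.* Call $x$ a *witness* for $\mu\in M$ if $|g^{-\mu}(x)-c(\mu)|<2\varepsilon$ and every point where $g^{-\mu}\ge c(\mu)+2\varepsilon$ is separated from $x$ by a point where $g^{-\mu}\le h/8$. We show that every $\mu\in M$ has a witness. Write $c=c(\mu)$ and omit the slope $-\mu$ from the notation.

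For $0\le\beta\le2k\varepsilon$, the points $p$ and $q$ are low for $f$ and the maximum between them is $c$. Hence
$$r_f(\beta,c+\varepsilon)<r_f(\beta,c).\tag{3.2}$$
The right side is nondecreasing in $\beta$ and, by (i), lies in $\{0,\dots,k-1\}$. So it takes the same value $j$ at two consecutive terms $\beta_1$ and $\beta_1+2\varepsilon$ of the sequence $0,2\varepsilon,\dots,2k\varepsilon$. Using (ii) in both directions, together with (3.2), we get
$$r_g(\beta_1+\varepsilon,c+2\varepsilon)<j\le r_g(\beta_1+\varepsilon,c-\varepsilon).\tag{3.3}$$
Therefore there are two points where $g^{-\mu}\le\beta_1+\varepsilon\le h/8$, between which the maximum of $g^{-\mu}$ lies in $[c-\varepsilon,c+2\varepsilon)$. A point $x$ attaining this maximum is a witness. Since $g^{-\mu}\le0$ on $[-L,0]$, we have $x>0$ or $x<-L$.

*Step 3: two intervals for each witness.* Given a witness $x$ for $\mu$, let
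$$K=\{\mu'\in M\mid\,|g(x)+\mu'x-c(\mu')|<2\varepsilon\}.$$
The expression inside the absolute value has derivative $x+|c'|$. This is at least $x$ if $x>0$, and at most $x/2$ if $x<-L$. So $K$ is a relatively open interval containing $\mu$, of length at most $8\varepsilon/|x|$. If $x>0$, we also have $\nu(K)\le4\varepsilon$.

Let $H\subset\mathbb R$ be the closed interval of length $h/(8|x|)$ that ends at $\mu$ if $x>0$, and starts at $\mu$ if $x<0$. Then
$$|K|\le\frac{64\varepsilon}h\,|H|\le\tfrac12|H|.\tag{3.4}$$
For $\mu'\in H$ we have $g^{-\mu'}(x)\ge h/4$. Moreover, $g^{-\mu'}\le g^{-\mu}$ at all points on the same side of $0$ as $x$.

The intervals $K$ cover $M$. A minimal finite subcover splits into two families of pairwise disjoint intervals. Split each of these according to the sign of the witness, and let $(\mu_i,x_i,K_i,H_i)$ be one of the four resulting families.

We claim that no real number $\mu'$ lies in more than $k+1$ of the $H_i$. Let $\mu'\in H_i\cap H_{i'}$ with $i\neq i'$. Name the indices so that $\mu_{i'}>\mu_i$ if the witnesses are positive, and $\mu_{i'}<\mu_i$ if they are negative. Since $\mu_{i'}\notin K_i$, we have
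$$g(x_i)+\mu_{i'}x_i\ge c(\mu_{i'})+2\varepsilon.$$
So some point between $x_i$ and $x_{i'}$ has height at most $h/8$ at slope $-\mu_{i'}$, and hence also at slope $-\mu'$. If $\mu'$ lies in $N$ of the $H_i$, the strip $(-\mu';h/8,h/4)$ thus has $N$ high points that are pairwise separated by low points. By (i), $N-2\le k-1$, as claimed.

*Step 4: counting.* Set aside the positive witnesses with $0\in H_i$. There are at most $k+1$ of them, so their intervals $K_i$ have total $\nu$-measure at most $4(k+1)\varepsilon$. Let $U$ be the union of the remaining $K_i$.

Suppose that a remaining $K_i$ meets $[0,u]$. Then $\mu_i\le u+|H_i|/2$ by (3.4). If $x_i>0$, then $|H_i|<\mu_i$. If $x_i<-L$, then $|H_i|\le h/(8L)$. In both cases $H_i\subseteq[0,2u+h/L]$. By (3.4) and Step 3,
$$|U\cap[0,u]|\le\frac{64(k+1)\varepsilon}h\Big(2u+\frac hL\Big).$$
Let $u(z)$ be the length of the initial interval of $M$ on which $|c'|>z$. Then $\int_0^{L/2}u(z)\,dz=h/2$, and
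$$\nu(U)=\int_0^{L/2}|U\cap[0,u(z)]|\,dz\le96(k+1)\varepsilon.$$
Adding over the four families gives $h/2\le400(k+1)\varepsilon\le800k\varepsilon$. This contradicts the choice of $h$.

*The second case of Step 1.* Run the argument with $(-g,-f)$ in place of $(f,g)$. In Step 2, use the ranks of the original $g$ and $f$ on the reflected strips $(\mu;-\delta,-\beta)$.

Inequality (3.2) holds because the component of $\{g^\mu<-\beta\}$ containing the bottom of the dip lies in $(p,q)$ and has minimum $-c$. Inequality (3.3) follows as before. It provides a component of $\{f^\mu<-\beta_1-\varepsilon\}$ whose minimum lies in $(-c-2\varepsilon,-c+\varepsilon]$. A point attaining this minimum is a witness for $-f$.

Steps 3 and 4 use ranks only to exclude $k+2$ high points separated by low points. Fact (i) excludes this for $-f$ as well. $\square$

**Corollary 3.6.** *Let $k\ge1$, and let $f$ and $g$ be $\Lambda$-Lipschitz on $[0,1]$ with the same endpoints. If their levels $\lambda_0,\dots,\lambda_k$ agree at $N+1$ equally spaced slopes from $-\Lambda$ to $\Lambda$, then*
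$$\|f-g\|\le10^4\,k\Lambda/N+48\,\|\lambda_k^f\|.$$

*Proof.* For $|m|\ge\Lambda$, both $f^m$ and $g^m$ are monotone, so their levels agree. Each level is $1$-Lipschitz in $m$, so we may take $\varepsilon=2\Lambda/N$. $\square$

**Proposition 3.7.** *The factor $k$ in Theorem 3.5 cannot be replaced by $o(k)$.*

*Proof.* Let $0<\eta<1/(4n)$. On $[-1,0]$, let $g=0$ and let $f$ be the symmetric tent of height $1$. On $[0,\eta]$, let $f=g$ be piecewise linear with successive vertex values
$$0,\ \tfrac1n,\ -\tfrac1n,\ \tfrac2n,\ -\tfrac2n,\ \dots,\ 3,\ -3.$$
By Lemma 1.1, $r_g\le r_f\le r_g+1$. Suppose that $r_f>r_g$ on a strip $\Sigma=(m;\beta,\delta)$ of width greater than $6/n$. Then $|m|<2$, the apex of the tent is high, and $-1$ is low. Hence $\rho=\max\{\delta,-\beta\}$ lies in $(3/n,2]$.

Choose an integer $i$ with $\rho-\frac3n+2\eta\le\frac in<\frac{i+1}n<\rho-2\eta$. The four vertices with values $\pm\frac in$ and $\pm\frac{i+1}n$ are alternately high and low for $\Sigma'=(m;\beta+\frac3n,\delta-\frac3n)$. The interval they span contains no high point or contains no low point for $\Sigma$. So any alternation for $\Sigma$ can be lengthened for $\Sigma'$, and $r_g(\Sigma')\ge r_f(\Sigma)$.

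Thus all levels of $f$ and $g$ differ by at most $\varepsilon=3/n$. For $k=3n+2$ we have $\lambda_k^f=0$, since the graph has only $6n+2$ segments. However, $\|f-g\|=1\ge k\varepsilon/15$. $\square$

### 3.1 An application to sampled signals

Let $f$ be the piecewise linear function on $[0,n]$ with values $y_0,\dots,y_n$ at the integers, and let $A=\max f-\min f$. Denote by $\kappa(f)$ the least $k$ for which $S_k$ contains all corners of $f$, that is, for which $R_kf=f$. The landscape in the vertical direction may have on the order of $n$ nonzero levels, but far fewer are needed in the following two cases.

**Theorem 3.8.** *(a) If the $y_i$ are integers, then $\kappa(f)\le A/2+1$, regardless of $n$.*

*(b) If the $y_i$ are independent and uniform on $[0,1]$, then $\kappa(f)$ is of order $\sqrt n$ in probability. More precisely, there is $c>0$ such that, for all $k\ge1$ and $z>0$,*
$$\mathbb P\big(\kappa(f)>k\big)\le\frac n{k^2},\qquad\limsup_{n\to\infty}\,\mathbb P\big(\kappa(f)\le z\sqrt n\big)\le e^{-c/z^2}.$$

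*Proof.* Suppose that a corner with adjacent slopes $s\ne s'$ is not in $S_k$. For $m$ strictly between $s$ and $s'$, Proposition 2.2 gives a line of slope $m$ that crosses the graph over $2k+2$ different unit intervals. The outermost crossings are at least $2k$ apart, so $2k|m|\le A$. Therefore
$$2k\max\{|s|,|s'|\}\le A.$$
This proves (a), where the maximum is at least $1$. In (b), the inequality has probability at most $1/k^2$ at each vertex, which gives the first bound.

For the second bound, let $k=\lfloor z\sqrt n\rfloor$ and $\mu=1/(20000k)$. Divide the samples into blocks of five. Call a block *rising* if its first value is below $\frac1{10}$ and its last value is above $\frac9{10}$. By Chernoff's bound, with probability tending to $1$, any $400k$ consecutive blocks include at least $k+1$ rising ones.

Call a rising block *flat* if its central value lies in $[\frac25,\frac35]$ and differs from both of its neighbours by at most $\mu$. Blocks are flat independently, each with probability $\mu^2/125$. So the probability that there is no flat block tends to $e^{-c/z^2}$ for an absolute constant $c>0$.

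Suppose that the event concerning rising blocks holds and that there is a flat block. Place its centre at $x=0$, and let $g$ be obtained from $f$ by deleting that vertex. If $|m|\ge\mu$, then $f^m$ and $g^m$ are monotone on $[-1,1]$.

If $|m|<\mu$, then $|mx|\le\frac1{10}$ on a stretch of $400k$ blocks containing the flat one. The rising blocks in this stretch provide an alternation of order $k$ for $(m;\frac14,\frac34)$. Lemma 3.3 applies, with $p\in(-2,-1)$ and $q\in(1,2)$ the points where $f^m$ equals $\frac14$ and $\frac34$.

Hence $f\sim_kg$. Almost surely $f(0)\ne g(0)$, so $0$ is a corner outside $S_k$, and $\kappa(f)>k$. $\square$

## 4. Discussion

In one direction, the last levels of a landscape describe short-lived features, and dropping them is commonly viewed as denoising. The effect is different when all directions are used. A narrow feature can be isolated by a steep line, so it appears at a low level however small its height. A feature is lost only if the lines that touch it also pass through many other oscillations. Theorems 2.3 and 3.2 express this at the two ends of the regularity scale. They also bear on the use of level selection for privacy suggested in [10]: once many directions are released, truncation may conceal nothing.

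The hull is an exact invariant, but for $k\ge1$ it does not depend continuously on $f$. Indeed, it fixes the dense set of nowhere Lipschitz functions without being the identity. What is stable is the function itself, up to the height of the last level retained. The constants in Theorem 3.5 have not been optimized, and we have made no numerical experiments.

Two questions remain open. For a selection of levels other than an initial segment, the visible sets are still determined, but we have not described all functions with the same data. Also, although Theorem 2.1 holds for any open set of directions, the error bounds use all of them. It would be useful to know the corresponding rates for the nearly vertical directions employed in [10].

---

**Algorithm 1.** Landscape hull of a piecewise linear function

**Input:** The two endpoints of the graph, and the levels $\lambda_0,\dots,\lambda_k$, which are piecewise linear in $(m,t)$ by (1.1).

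**Output:** The graph of $R_kf$.

1. Let $P$ be the set consisting of the two endpoints.
2. For each $j\le k$ and each two-dimensional piece on which $\lambda_j$ is affine and positive, write $\lambda_j=\pm(t+xm-y)$ and add $(x,y)$ to $P$.
3. Sort $P$ by the first coordinate, and return the polygonal line through its points.
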